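\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{Z}_+}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\TV}{\mathtt{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\allowdisplaybreaks

\title{Learning to Control Queueing Networks\\ without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

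\begin{document}
\maketitle

\begin{abstract}
A queueing network has exponentially many relevant states and may take exponentially long to empty. Existing guarantees for learning its optimal scheduling policy are accordingly exponential in the number of queues, and the guarantees that are polynomial allow regret linear in the horizon. {\em Can the optimal policy be learned with sublinear regret that is polynomial in the size of the network?} We show that it can, and we determine the minimax rate. Consider a multi-hop network with $n$ service activities, traffic slack $\eps$, and unknown arrival, service and routing probabilities. Given a planner for networks with known parameters, our algorithm has regret $\Ot(\sqrt{nT}/\eps^2+n^2/\eps^4)$ against the optimal policy, times a polynomial in the size of the network. The bound holds at every horizon $T$. The algorithm sees only the outcomes of the activities it schedules, and it is given neither $\eps$ nor a stabilizing policy. The worst-case regret of any algorithm is $\Omega(\sqrt{nT}/\eps^2+n^2/\eps^3)$ once $T\ge 10n/\eps^2$. The main step is a structural theorem: under optimal control, the marginal cost of a job is polynomial in the size of the network.
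\end{abstract}

\setcounter{tocdepth}{2}
{\small\tableofcontents}
\newpage

\section{Introduction}\label{sec:intro}

Queueing networks are the standard model of congestion in communication, computing and manufacturing systems \citep{TE92,Meyn08}. In each period a controller decides which jobs to serve, and it pays for every job that is still waiting. The best decision depends on the arrival, service and routing probabilities, which often have to be estimated while the system runs. Three examples illustrate the setting.

\medskip\noindent{\bf Parallel servers.} There are $d$ job classes and $K$ servers. Server $j$ completes a job of class $i$ with probability $\mu_{ij}$ per period, and $\mu_{ij}$ can be learned only by making this assignment. The natural priority rule, which is optimal for one server, can be unstable for two \citep{KAJS18}.

\medskip\noindent{\bf Wireless links and switches.} Each of $d$ links has a queue of packets and an unknown success probability. The links that transmit together must form an independent set of a conflict graph.

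\medskip\noindent{\bf Multiclass networks with rework.} Each machine in a factory chooses one of its buffers to work on. The processed job leaves, advances, or returns to an earlier stage, according to unknown probabilities.

\medskip
Two kinds of guarantees are known for general systems of this type. Optimistic versions of the BackPressure rule keep the queues polynomially short \citep{FLW23}. They do not try to learn the optimal policy, and the bound they give on the total excess cost is linear in the horizon $T$. Reinforcement learning methods do compete with the optimal policy \citep{LXM20,AS23}. They need prior knowledge about stability, and their guarantees are exponential in the number of queues.

There is a reason to suspect that the exponential is real. A learner makes mistakes, and a mistake leaves an extra job in the network. The usual way to argue that its effect ends is to wait until the network is empty. But $d$ independent queues, each busy half of the time, are all empty with probability $2^{-d}$. Meanwhile the optimal policy may use all of its capacity to keep delays low, so that serving the extra job only displaces another one. With deterministic arrivals, one mistake can in fact be impossible to repair (Proposition~\ref{prop:noise}).

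We prove that this does not happen when arrivals are random. The regret against the optimal policy is then polynomial in the size of the network, and we find its optimal leading-order dependence on the horizon, the number of activities and the traffic slack. Our starting point is the method of \citet{AGNZ23} for monotone stochastic optimization. They give an offline algorithm a distribution that stochastically dominates the true one, and charge the estimation error of a random variable only when that variable is probed.

\subsection{Problem Setup}\label{sec:setup}

\paragraph{Networks.} There are $d$ queues, and a state is a vector $x\in\N^d$ of queue lengths. We write $|x|$ for the $\ell_1$ norm, $\|x\|$ for the Euclidean norm, and $e_1,\dots,e_d$ for the unit vectors. We set $e_0=0$; the index $0$ stands for the outside of the network.

There are $n$ {\em activities}. Activity $a\in[n]$ takes one job from its source queue $s(a)$ and puts it in a random place $Y_a\in\{0,1,\dots,d\}$ with distribution $\cD_a$. Thus $Y_a=0$ is a departure and $Y_a=s(a)$ is a failed service. In each period a new job arrives at queue $i$ with probability $\lambda_i$. We describe this by one more variable $Y_{n+i}\sim\cD_{n+i}$, which equals $i$ with probability $\lambda_i$ and $0$ otherwise. The indices in $[n+d]$ are called {\em items}. All outcomes are independent across items and periods.

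The controller picks a {\em schedule} $S$ from a downward-closed family $\cF\subseteq 2^{[n]}$ that contains all singletons. Let $m$ be the largest size of a schedule. We call $S\in\cF$ {\em feasible at $x$} if at most $x_i$ of its activities have source $i$, for each $i$. With $S^+=S\cup\{n+1,\dots,n+d\}$, the next state is
\begin{equation}\label{eq:dynamics}
X'=x-\sum_{a\in S}e_{s(a)}+\sum_{a\in S^+}e_{Y_a}.
\end{equation}
A period that starts in state $x$ costs $c(x)=\sum_i c_ix_i$, where $1\le c_i\le\kappa$. The sources, the family $\cF$ and the costs are fixed throughout, so we identify a network with $\bD=\{\cD_a\}_{a\in[n+d]}$. We write $P^{\bD}_Sf(x)=\E[f(X')]$ and drop the superscript when it is clear. Minima over $S$ range over the schedules feasible at the current state.

\paragraph{Slack and size.} A network has {\em slack} $\eps\in(0,1]$ if some distribution $\nu$ on $\cF$ satisfies
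\begin{equation}\label{eq:slack}
\lambda_i+\E_{S\sim\nu}\sum_{a\in S}\big(\cD_a(i)-\mathbf{1}[s(a)=i]\big)\le-\eps\qquad\text{for all }i\in[d].
\end{equation}
This is the usual condition that the load lies inside the capacity region. It forces every queue to be a source, so $d\le n$.

For $u\in\mathbb{R}_+^d$ put $u_0=0$ and $\partial_au=u_{s(a)}-\E[u_{Y_a}]$. The {\em clearing time} $L$ is the least number such that
\begin{equation}\label{eq:clearing}
\max_{j}u_j\le L\cdot\max_{a\in[n]}\partial_au\qquad\text{for all }u\in\mathbb{R}_+^d.
\end{equation}
If a lone job can be taken out of the network from any queue with at most $L'$ services in expectation, then $L\le L'$: sum the expected decrease of $u$ along the job's route. Moreover, $L\le m/\eps$ always holds. Indeed, multiplying \eqref{eq:slack} by $u_i$ and summing gives $\eps|u|\le m\max_a\partial_au$.

\begin{definition}\label{def:network}
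Let $M\ge2$. An {\em $(M,\eps)$-network} is a network with slack $\eps$ in which $d,m,\kappa,L\le M$ and $\lambda_i\le1-1/M$ for all $i$.
\end{definition}

The number of activities $n$ need not be bounded by $M$. Individual probabilities may be zero or arbitrarily small, and no gaps between them are assumed.

\paragraph{The online setting.} The learner knows the sources, $\cF$, the costs and $T$. It does not know $\bD$, $M$ or $\eps$. The network starts at $X_1=0$ and is never reset. In period $t$ the learner chooses a feasible schedule $S_t$ and observes $Y_a$ for $a\in S_t^+$ only. Let $\OPT_T(\bD)$ be the least expected cost over $T$ periods among all policies that know $\bD$. The regret is
\[
\Reg(T)=\E\Big[\sum_{t=1}^Tc(X_t)\Big]-\OPT_T(\bD).
\]

\paragraph{The planner.} Let $V_\gamma(x)$ be the optimal cost from state $x$ with discount factor $\gamma$. A {\em relative value pair} $(g,W)$ is a finite pointwise limit of $\big((1-\gamma)V_\gamma(0),\,V_\gamma-V_\gamma(0)\big)$ along some sequence $\gamma\uparrow1$. Its policy $\sigma$ picks at each $x$ a schedule that minimizes $P_SW(x)$. This is the standard construction of an average-cost optimal policy \citep{Sennott99}. The {\em planner} takes a fully specified network and returns such a policy. If the network has no relative value pair, it may return any feasible policy. As in \citet{AS23}, the planner is an oracle. Our results concern regret and make no claim about running time; optimal control of queueing networks is hard in general even with known parameters \citep{PT99}.

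\subsection{Main Result and Techniques}\label{sec:results}

We write $f\lesssim h$ if $f\le M^Ch$ for an absolute constant $C$. Throughout, $\ell=\ln(4nT^2)$.

\begin{theorem}\label{thm:main}
There is an online algorithm that calls the planner $O(n\log 2T)$ times and, for every $(M,\eps)$-network and every $T\ge1$, has
\[
\Reg(T)\;\lesssim\;\frac{\ell^2\sqrt{nT}}{\eps^2}+\frac{\ell^4n^2}{\eps^4}.
\]
\end{theorem}

To our knowledge, no earlier regret bound against the optimal policy of a general network is both sublinear in $T$ and polynomial in the size of the network. The leading term cannot be improved.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\eps\le10^{-3}$ and $T\ge10n/\eps^2$. For every online algorithm there is a $(2,\eps)$-network with $n$ activities on which $\Reg(T)=\Omega\big(\sqrt{nT}/\eps^2+n^2/\eps^3\big)$.
\end{theorem}

So the minimax regret is $\sqrt{nT}/\eps^2$ for all $T\ge n^3/\eps^4$, up to logarithms and the polynomial in $M$. The second terms of the two bounds differ by a factor $1/\eps$, and we do not close this gap. The degree of the polynomial in $M$ is large and has not been optimized.

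Theorem~\ref{thm:main} rests on the following fact about networks with known parameters. Set
\begin{equation}\label{eq:constants}
R=\frac{11M^2}{\eps},\qquad b=(22M^4R)^3,\qquad A=9M^4b^{1/6},\qquad\theta=\frac1{4A^2}.
\end{equation}
Each of $R$, $A^2$ and $1/\theta$ is $\lesssim1/\eps$.

\begin{theorem}[Marginal cost of a job]\label{thm:marginal}
Every $(M,\eps)$-network has a relative value pair. For every such pair $(g,W)$ we have $0\le g\le MR$, the function $W$ is nondecreasing with $W(0)=0$, and for all $x$ and $i$,
\begin{gather}
W(x)+g=c(x)+\min_SP_SW(x),\label{eq:acoe}\\
\sqrt{W(x+e_i)+b}-\sqrt{W(x)+b}\le A.\label{eq:lipschitz}
\end{gather}
In particular, $W(x+e_i)-W(x)\lesssim|x|/\eps+1/\eps^2$.
\end{theorem}

\noindent{\bf Technical Overview.} We regard scheduling an activity as probing its random variable. The best outcome of any item is $0$, because fewer jobs never hurt. We therefore lower the empirical probability of every other outcome and move the freed mass to $0$. The optimal cost of the resulting network $\bE$ is at most that of $\bD$, and we give $\bE$ to the planner. As in \citet{AGNZ23}, a hybrid argument charges the error only to the items that are probed.

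In their bound, the price of an error is the maximum of the objective over one round. Our problem has no rounds and its cost is unbounded. The price of an error is instead the marginal cost $W(x+e_i)-W(x)$, which is why we need Theorem~\ref{thm:marginal}. The intuition for that theorem is as follows. Suppose that the marginal cost reaches a huge value $G$ among the states with $O(R)$ jobs. Ignoring the extra job costs $O(1)$ per period, so the marginal cost must stay of order $G$ for about $G$ periods. During this time every random arrival moves $W$ by about $G$, so $W$ fluctuates by $G^{3/2}$. However, $W$ varies by only $O(RG)$ on these states. Hence $G=O(R^2)$. This reasoning never requires the network to empty. In \S\ref{sec:marginal} we make it rigorous by a maximum principle for the increments of the square root of $W$ plus a constant.

One difficulty remains: the optimal policy of $\bE$ may be unstable on $\bD$. By \eqref{eq:lipschitz}, $\sqrt{W+b}$ is a Lyapunov function with bounded steps. Its drift can be spoiled only by probing poorly estimated items, and the sum of the squared errors over all probes is $\Ot(n)$. This limits the height and the length of all excursions. When the estimate changes, the Lyapunov function changes too. We first shorten the queues with a BackPressure-type rule, so that the losses from successive changes do not compound.

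\subsection{Additional Results and Applications}

Theorem~\ref{thm:marginal} also has offline consequences (\S\ref{sec:offline}). A polynomial number of samples suffices to find a stationary policy whose average cost is within any given additive error of the optimum. Also, the optimal average cost is a Lipschitz function of the parameters, with constant $\lesssim\eps^{-2}$. In \S\ref{sec:apps} we apply Theorem~\ref{thm:main} to the three examples above. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower} and shows that the condition $\lambda_i<1$ cannot be dropped.

\subsection{Related Work}

Dominating confidence distributions were used by \citet{CHLLLL16} for combinatorial bandits. \citet{AGNZ23} extended them to adaptive policies and proved the stability lemma that we adapt. Their bounds have since been sharpened \citep{HG26,ZN26} and extended beyond monotone problems \citep{HKS26}. These papers study bounded problems that restart in each round.

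Learning in queues is surveyed by \citet{WX21}. For a single queue with unknown servers, the optimal policy always uses the fastest server, and strong instance-dependent bounds are known \citep{KSJS21,SSM21}; see \citet{BL26} and \citet{LK26} for recent variants. For parallel servers, \citet{KAJS18} compete with the $c\mu$ priority rule under conditions that make this rule stable. Admission control with finite buffers is treated by \citet{AGR23} and \citet{WBZ24}. \citet{WZY26} optimize over a class of stable policies when the service rates are known.

Our model is close to that of \citet{FLW23}. They show that optimistic BackPressure keeps the time-averaged queue length within $\Ot(1/\eps)$ of the optimum, with polynomial dependence on the network. Our draining step is a variant of their algorithm, and the term $n^2/\eps^3$ in Theorem~\ref{thm:lower} follows their lower-bound construction.

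The closest result with our benchmark is by \citet{AS23}. They treat a broader class of Markov decision processes on $\N^d$ and prove Bayesian regret $\Ot(d\,h^d\sqrt{|\mathcal{A}|T})$. Here $h$ bounds the one-step increase in the number of jobs, and $\mathcal{A}$ is the action set. In our model $h$ can be $d$, and $\mathcal{A}=\cF$ can be exponentially large. They assume that the optimal policy of each candidate model stabilizes all the others, and each of their episodes ends by waiting for the empty state. \citet{LXM20} assume a known stabilizing policy and learn on a truncated state space whose size is exponential in $d$.

It is classical that relative value functions of networks grow quadratically \citep{Meyn08}. We are not aware of an earlier bound on their increments that is polynomial in the size of a general controlled network. Our proof borrows from partial differential equations the idea of bounding a gradient by examining a point where it is largest, after a change of the unknown function. This goes back to Bernstein; see \citet{LY86} and \citet{IL90}. We also use the doubling schedule of \citet{JOA10} and drift arguments in the style of \citet{Hajek82}.

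\subsection{Preliminaries}\label{sec:prelim}

In an $(M,\eps)$-network, \eqref{eq:dynamics} gives $|X'-x|\le2m+d\le3M$, and the total number of jobs changes by at most $M$ per period.

\begin{definition}[Dominance]
We write $\bE\succeq\bD$ if $\cE_a(j)\le\cD_a(j)$ for every item $a$ and every $j\in[d]$.
\end{definition}

If $\bE\succeq\bD$, the total variation distance is $\TV(\cD_a,\cE_a)=\sum_{j\ge1}(\cD_a(j)-\cE_a(j))$. Passing from $\bD$ to $\bE$ can only decrease each $\lambda_i$ and the left side of \eqref{eq:slack}, and can only increase each $\partial_au$. Hence {\em if $\bD$ is an $(M,\eps)$-network then so is every $\bE\succeq\bD$.}

Let $Q(x)=\|x\|^2$. The next lemma is the standard drift bound behind BackPressure \citep{TE92}.

\begin{lemma}\label{lem:quadratic}
In an $(M,\eps)$-network, $\min_SP_SQ(x)-Q(x)\le11M^2-2\eps|x|=\eps(R-2|x|)$ for all $x$.
\end{lemma}
\begin{proof}
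For feasible $S$ we have $P_SQ(x)-Q(x)\le2\big(\sum_i\lambda_ix_i-\sum_{a\in S}\partial_ax\big)+9M^2$. Multiplying \eqref{eq:slack} by $x_i$ and summing shows that the bracket is at most $-\eps|x|$ for some $S\in\cF$. Delete from this $S$ every activity whose source holds fewer than $m$ jobs. The rest is feasible. Each deleted activity has $\partial_ax\le m$, so the bracket grows by at most $m^2$.
\end{proof}

We use the Azuma--Hoeffding inequality in the following form. Suppose that $\zeta_1,\dots,\zeta_k$ are martingale differences, and that each lies in an interval of length $w$ determined by the past. Then $\Pr[\sum_t\zeta_t>w\sqrt{k\ell}\,]\le e^{-2\ell}$.

\section{The Online Algorithm}\label{sec:online}

In this section we prove Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:marginal}. Fix the true $(M,\eps)$-network $\bD$.

\paragraph{The dominating network.} Let $N_a^t$ be the number of samples of item $a$ seen before period $t$. Let $\bar N_a^t$ be the largest power of two that is at most $N_a^t$, or $0$ if $N_a^t=0$. If $\bar N_a^t=0$, let $\cE_a^t$ be the point mass at $0$. Otherwise, let $\widehat p$ be the empirical distribution of the first $\bar N_a^t$ samples, set
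\begin{equation}\label{eq:estimate}
\cE_a^t(j)=\Big(\widehat p(j)-\sqrt{\ell/\bar N_a^t}\,\Big)^+\qquad\text{for }j\in[d],
\end{equation}
and put the remaining mass on $0$. Let $\bE^t=\{\cE^t_a\}_a$. An {\em epoch} is a maximal interval of periods in which no $\bar N_a^t$ changes. There are at most $1+2n(1+\log_2T)\lesssim n\ell$ epochs.

Each epoch of Algorithm~\ref{alg:main} consists of some {\em draining} periods followed by some {\em planning} periods. Either part may be empty. The planner is called at most once per epoch.

\begin{algorithm}[h]
\caption{\textsc{Drain-then-Plan}}\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\If{$t$ starts an epoch}
\State compute $\bE^t$ by \eqref{eq:estimate} and set the mode to {\em draining}.
\EndIf
\If{the mode is {\em draining} and $\min_SP_S^{\bE^t}Q(X_t)>Q(X_t)-1$}
\State set the mode to {\em planning} and obtain policy $\sigma$ by running the planner on $\bE^t$.
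\EndIf
\State if the mode is {\em draining}, let $S_t$ minimize $P_S^{\bE^t}Q(X_t)$; otherwise let $S_t=\sigma(X_t)$.
\State run $S_t$ and record the outcomes of the items in $S_t^+$.
\EndFor
\end{algorithmic}
\end{algorithm}

Call period $t$ {\em accurate} if $\bE^t\succeq\bD$ and $\TV(\cD_a,\cE_a^t)\le2M\sqrt{\ell/\max(\bar N_a^t,1)}$ for every item $a$. Whether $t$ is accurate is determined before the period starts. Define the error of the probed items, and its total square, by
\[
\eta_t=\sum_{a\in S_t^+}\TV(\cD_a,\cE_a^t),\qquad J=\sum_{t=1}^T\eta_t^2.
\]

\begin{lemma}\label{lem:accurate}
With probability at least $1-1/(4T^2)$, every period is accurate. In that case $J\lesssim n\ell^2$.
\end{lemma}
\begin{proof}
We may assume that the $k$-th probe of an item reveals the $k$-th entry of an i.i.d.\ sequence drawn in advance. For a fixed item, outcome $j\in[d]$ and sample size $k$, the empirical frequency is within $\sqrt{\ell/k}$ of $\cD_a(j)$ except with probability $2e^{-2\ell}$. There are at most $2n^2T$ such triples, and $4n^2Te^{-2\ell}\le1/(4T^2)$. If none fails, then $0\le\cD_a(j)-\cE_a^t(j)\le2\sqrt{\ell/\bar N^t_a}$ whenever $\bar N_a^t\ge1$. Items without samples satisfy the definition trivially. So all periods are accurate.

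Since $|S_t^+|\le2M$ and $\bar N_a^t\ge N_a^t/2$, Cauchy--Schwarz gives
\[
\eta_t^2\le16M^3\ell\sum_{a\in S_t^+}\frac1{\max(N_a^t,1)}.
\]
The counter $N_a^t$ increases whenever $a\in S_t^+$. Hence $J\le16M^3\ell\cdot2n(2+\ln T)\lesssim n\ell^2$.
\end{proof}

We need three more lemmas, which are proved in \S\ref{sec:stable} and \S\ref{sec:potential}. The first is our version of the stability lemma of \citet{AGNZ23}.

\begin{lemma}[Stability lemma]\label{lem:stable}
Let $\bE\succeq\bD$, let $S$ be feasible at $x$, and let $f$ be nondecreasing on $\N^d$. Suppose that $f(y+e_i)-f(y)\le G$ for all $i$ and all states $y$ with $|y-x|\le3M$. Then
\[
0\le P_S^{\bD}f(x)-P_S^{\bE}f(x)\le G\sum_{a\in S^+}\TV(\cD_a,\cE_a).
\]
\end{lemma}

\begin{lemma}[Potential lemma]\label{lem:potential}
Let $(g,W)$ be a relative value pair of an $(M,\eps)$-network, with policy $\sigma$. The function $\Phi=\sqrt{W+b}/A$ has the following properties.
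\begin{enumerate}
\item[(a)] It is nondecreasing, $|\Phi(x)-\Phi(y)|\le|x-y|$, and $R\le\Phi(x)\le3R+|x|$.
\item[(b)] If $|y-x|\le3M$ then $W(y+e_i)-W(y)\le3A^2\Phi(x)$.
\item[(c)] If $\Phi(x)>8MR$ then $P_{\sigma(x)}\Phi(x)\le\Phi(x)-\theta$.
\item[(d)] $|x|\lesssim\Phi(x)/\sqrt\eps$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Benchmark lemma]\label{lem:benchmark}
All relative value pairs of an $(M,\eps)$-network $\bD$ have the same first component $g(\bD)$, and
\[
0\le T\,g(\bD)-\OPT_T(\bD)\lesssim\sqrt T/\eps^2\qquad\text{for all }T\ge1.
\]
If $\bE\succeq\bD$ then $g(\bE)\le g(\bD)$.
\end{lemma}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

\paragraph{Potentials and runs.} We attach a potential $\Phi_t$ to each accurate period. In a draining period, $\Phi_t(x)=\|x\|$. In a planning period, let $(g(\bE^t),W_t)$ be the pair behind the current policy, and let $\Phi_t=\sqrt{W_t+b}/A$. Lemma~\ref{lem:potential} applies because $\bE^t$ is an $(M,\eps)$-network. In both cases $\Phi_t$ is nondecreasing and $1$-Lipschitz for the $\ell_1$ norm.

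Let $\zeta_t=\Phi_t(X_{t+1})-P^{\bD}_{S_t}\Phi_t(X_t)$ in accurate periods, and $\zeta_t=0$ otherwise. These are martingale differences, each in an interval of length $6M$. Let $\mathcal{G}$ be the event that all periods are accurate and that
\begin{equation}\label{eq:azuma}
\sum_{t\in I}\zeta_t\le6M\sqrt{|I|\,\ell}\qquad\text{for every interval }I\subseteq[T].
\end{equation}
By Lemma~\ref{lem:accurate} and a union bound over intervals, $\Pr[\mathcal{G}]\ge1-1/T^2$. We assume $\mathcal{G}$ until the last step.

In the first planning period of an epoch, Lemma~\ref{lem:quadratic} and the test in the algorithm give $-1<11M^2-2\eps|X_t|$. So, by Lemma~\ref{lem:potential}(a),
\begin{equation}\label{eq:start}
|X_t|\le R\quad\text{and}\quad\Phi_t(X_t)\le4R\qquad\text{in the first planning period of each epoch.}
\end{equation}
Call a planning period {\em high} if $\Phi_t(X_t)>8MR$, and {\em low} otherwise. A {\em run} is a maximal interval of draining periods, or a maximal interval of high periods. By \eqref{eq:start}, a high run lies inside one epoch and directly follows a low period of that epoch. Therefore the function $\Phi_t$ does not change during a run of either kind. For a run $I$, let $J_I=\ell+\sum_{t\in I}\eta_t^2$.

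\begin{lemma}\label{lem:run}
Let $I=\{t_0,\dots,t_0+k-1\}$ be a run with potential $\Phi$, and let $h=\Phi(X_{t_0})+J_I/\eps$. Then $k\lesssim h/\eps$, and $\Phi(X_t)\lesssim h$ for $t_0\le t\le t_0+k$.
\end{lemma}
\begin{proof}
We first show that $P_{S_t}^{\bE^t}\Phi(X_t)\le\Phi(X_t)-\theta$ for $t\in I$. For a high period this is Lemma~\ref{lem:potential}(c). For a draining period, let $x=X_t$ and $q=P^{\bE^t}_{S_t}Q(x)-Q(x)$. We have $q\le-1$, which implies $x\ne0$, and $q\le11M^2-2\eps|x|$. Adding $11M^2$ times the first inequality to the second gives $q\le-\eps\|x\|/(6M^2)$. By concavity of the square root,
\[
P_{S_t}^{\bE^t}\Phi(x)\le\sqrt{\|x\|^2+q}\le\|x\|+\frac{q}{2\|x\|}\le\|x\|-\frac{\eps}{12M^2}\le\|x\|-\theta.
\]

Lemma~\ref{lem:stable} with $G=1$ now gives $\Phi(X_{t+1})\le\Phi(X_t)-\theta+\eta_t+\zeta_t$ for $t\in I$. Sum this over the first $r\le k$ periods of the run. By Cauchy--Schwarz, \eqref{eq:azuma} and the AM--GM inequality,
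\[
0\le\Phi(X_{t_0+r})\le\Phi(X_{t_0})-\theta r+7M\sqrt{rJ_I}\le\Phi(X_{t_0})-\frac{\theta r}{2}+\frac{25M^2J_I}{\theta}.
\]
Both claims follow, since $1/\theta\lesssim1/\eps$.
\end{proof}

A high run starts with potential at most $8MR+3M\lesssim1/\eps$. Hence
\begin{equation}\label{eq:high}
\text{a high run $I$ has length $\lesssim J_I/\eps^2$ and potential $\lesssim J_I/\eps$.}
\end{equation}
The bound on the potential includes the state reached just after the run.

\paragraph{The cost of planning periods.} In an accurate planning period let $\omega_t=W_t(X_{t+1})-P^{\bD}_{S_t}W_t(X_t)$. In all other periods let $\omega_t=0$. For a planning period we use $g(\bE^t)\le g(\bD)$, then \eqref{eq:acoe}, and then Lemma~\ref{lem:stable} with Lemma~\ref{lem:potential}(b):
\begin{align}
c(X_t)-g(\bD)&\le W_t(X_t)-P_{S_t}^{\bE^t}W_t(X_t)\notag\\
&\le\big[W_t(X_t)-W_t(X_{t+1})\big]+\omega_t+3A^2\,\Phi_t(X_t)\,\eta_t.\label{eq:one-step}
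\end{align}
The bracket telescopes within an epoch. By \eqref{eq:start} and $W_t\ge0$, it sums to at most $16A^2R^2\lesssim\eps^{-3}$ per epoch, and so to $\lesssim n\ell/\eps^3$ in total.

We split $\sum_t\Phi_t(X_t)\eta_t$ in two. In low periods, and in high runs with $J_I\le2\ell$, the potential is $\lesssim\ell/\eps$. These periods contribute $\lesssim(\ell/\eps)\sum_t\eta_t\le(\ell/\eps)\sqrt{TJ}$. By \eqref{eq:high}, any other high run $I$ contributes
\[
\lesssim\frac{J_I}{\eps}\sqrt{|I|\,J_I}\lesssim\frac{J_I^2}{\eps^2}.
\]
Such a run has $J_I\le2\sum_{t\in I}\eta_t^2$, so these runs together contribute $\lesssim J^2/\eps^2$. Using $A^2\lesssim1/\eps$ and $J\lesssim n\ell^2$, we obtain
\begin{equation}\label{eq:planning}
\sum_{t\text{ planning}}\big(c(X_t)-g(\bD)-\omega_t\big)\lesssim\frac{\ell^2\sqrt{nT}}{\eps^2}+\frac{\ell^4n^2}{\eps^3}.
\end{equation}

\paragraph{The cost of draining periods.} Each draining run $I$ begins at the start of an epoch, so there are $\lesssim n\ell$ of them. Let $t_0$ be the first period of $I$. If period $t_0-1$ ends a high run $I'$, set $J'_I=J_{I'}$. Otherwise set $J'_I=\ell$. We claim that
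\[
\|X_{t_0}\|\lesssim J'_I/\eps^{3/2}.
\]
This is trivial for $t_0=1$. For $t_0>1$, period $t_0-1$ is a planning period. If it is low then $\Phi_{t_0-1}(X_{t_0})\le8MR+3M$, and if it is high then $\Phi_{t_0-1}(X_{t_0})\lesssim J'_I/\eps$ by \eqref{eq:high}. In both cases Lemma~\ref{lem:potential}(d) gives the claim.

Since $c(x)\lesssim\|x\|$, Lemma~\ref{lem:run} bounds the cost of $I$ by $\lesssim h^2/\eps\lesssim(J_I+J'_I)^2/\eps^4$. All the runs $I$ and $I'$ involved are disjoint, so $\sum_I(J_I+J'_I)\lesssim J+n\ell\cdot\ell\lesssim n\ell^2$. Therefore
\begin{equation}\label{eq:draining}
\sum_{t\text{ draining}}c(X_t)\lesssim\frac{\ell^4n^2}{\eps^4}.
\end{equation}

\paragraph{Taking expectations.} Let $\Sigma=\sum_{t=1}^T\big(c(X_t)-g(\bD)-\omega_t\big)$. The $\omega_t$ are martingale differences, so $\E[\Sigma]=\E[\sum_tc(X_t)]-Tg(\bD)$. On $\mathcal{G}$, the sum $\Sigma$ is bounded by \eqref{eq:planning} and \eqref{eq:draining}. On every sample path we have $|X_t|\le MT$, and so $|\omega_t|\lesssim(T+1/\eps)/\eps$ by Lemma~\ref{lem:potential}(a). Thus $\Sigma\lesssim T^2/\eps^2$ always, and the complement of $\mathcal{G}$ contributes $\lesssim\eps^{-2}$ to $\E[\Sigma]$. Finally, Lemma~\ref{lem:benchmark} replaces $Tg(\bD)$ by $\OPT_T(\bD)$ at an additional cost $\lesssim\sqrt T/\eps^2$. This proves Theorem~\ref{thm:main}.\qed

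\subsection{Proving Stability and Monotonicity}\label{sec:stable}

This subsection does not use Theorem~\ref{thm:marginal}.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Change the distributions of the items in $S^+$ from $\cE_a$ to $\cD_a$, one at a time. When item $a$ is changed, condition on the outcomes of the other items. The next state is then $y+e_{Y_a}$ for a fixed $y\in\N^d$ with $|y-x|\le3M$. The conditional expectation of $f$ changes by
\[
\sum_{j=1}^d\big(\cD_a(j)-\cE_a(j)\big)\big(f(y+e_j)-f(y)\big),
\]
which lies between $0$ and $G\cdot\TV(\cD_a,\cE_a)$. Summing over $a\in S^+$ proves the lemma.
\end{proof}

\begin{lemma}[Monotonicity]\label{lem:monotone}
The optimal finite-horizon and discounted costs are nondecreasing in the initial state. If $\bE\succeq\bD$ then $\OPT_T(\bE)\le\OPT_T(\bD)$.
\end{lemma}
\begin{proof}
Let $f$ be nondecreasing. We show that $x\mapsto\min_SP_Sf(x)$ is nondecreasing. Let $S$ be feasible at $x+e_i$. If $S$ is also feasible at $x$, use it in both states with the same outcomes. The next states are then $X'$ and $X'+e_i$. Otherwise $S$ has exactly $x_i+1$ activities with source $i$. Let $a$ be one of them, and use $S\setminus\{a\}$ at $x$. The next states are then $X'$ and $X'+e_{Y_a}$. In both cases the state reached from $x$ is the smaller one.

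The first claim follows by value iteration from the zero function. The second follows by induction on the horizon, because $P^{\bE}_Sf\le P^{\bD}_Sf$ for nondecreasing $f$ by Lemma~\ref{lem:stable}.
\end{proof}

\subsection{Proving the Potential and Benchmark Lemmas}\label{sec:potential}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Part (a) follows from Theorem~\ref{thm:marginal} and $\Phi(0)=\sqrt b/A=22R/9$. For (b), we have
\[
W(y+e_i)-W(y)\le A^2(2\Phi(y)+1)\le A^2(2\Phi(x)+6M+1),
\]
and $6M+1\le R\le\Phi(x)$.

For (c), part (a) gives $c(x)-g\ge\Phi(x)-3R-MR\ge\Phi(x)/2$. By Jensen's inequality and \eqref{eq:acoe},
\[
P_{\sigma(x)}\Phi(x)\le\sqrt{\Phi(x)^2-\frac{c(x)-g}{A^2}}\le\Phi(x)-\frac{c(x)-g}{2A^2\Phi(x)}\le\Phi(x)-\theta.
\]

For (d), we may assume $|x|\ge4MR\ge4g$, since $\Phi\ge R$. Run $\sigma$ from $x$. Each of the first $\lceil|x|/(2M)\rceil$ periods starts with at least $|x|/2$ jobs, so its cost exceeds $g$ by at least $|x|/4$. Iterating \eqref{eq:acoe} and using $W\ge0$ gives $W(x)\ge|x|^2/(8M)$. Hence $|x|\le\sqrt{8M}\,A\,\Phi(x)\lesssim\Phi(x)/\sqrt\eps$.
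\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:benchmark}]
Let $(g,W)$ be any relative value pair. By \eqref{eq:acoe}, its policy has expected cost $Tg-\E[W(X_{T+1})]\le Tg$. So $\OPT_T\le Tg$.

For the other direction we flatten $W$ at a height $H>0$. Let $U=W+b=A^2\Phi^2$, and define $\psi$ on $\mathbb{R}_+$ by $\psi(0)=0$ and $\psi'(w)=(1-w/H)^+$. Then $0\le\psi\le H/2$, and
\[
\psi(w')\ge\psi(w)+\psi'(w)(w'-w)-\frac{(w'-w)^2}{2H}.
\]
Let $\Psi=\psi\circ U$. We claim that for every $x$ and every feasible $S$,
\begin{equation}\label{eq:flatten}
c(x)-g+P_S\Psi(x)-\Psi(x)\ge\min\Big\{1,\frac{U(x)}H\Big\}\cdot\big(c(x)-g-162M^2A^2\big).
\end{equation}
If $U(x)>4H$, then $\Phi(X')\ge\Phi(x)-3M\ge\Phi(x)/2$, so $U(X')>H$. Thus $\Psi(X')=\Psi(x)$ and \eqref{eq:flatten} holds. Now let $U(x)\le4H$. By \eqref{eq:acoe} we have $P_SU(x)-U(x)\ge g-c(x)$. By Lemma~\ref{lem:potential}(a) we have $|U(X')-U(x)|\le9MA^2\Phi(x)$, and the square of this bound is $81M^2A^2U(x)$. So the left side of \eqref{eq:flatten} is at least
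\[
\big(1-\psi'(U(x))\big)\big(c(x)-g\big)-\frac{81M^2A^2U(x)}{2H}.
\]
This implies \eqref{eq:flatten}, because $1-\psi'(U(x))=\min\{1,U(x)/H\}\ge U(x)/(4H)$.

The right side of \eqref{eq:flatten} is negative only if $|x|\le g+162M^2A^2\lesssim1/\eps$. For such $x$ we have $U(x)\lesssim\eps^{-3}$. So the negative part of the right side is always $\lesssim1/(H\eps^4)$. Summing \eqref{eq:flatten} along any policy gives
\[
Tg-\OPT_T\lesssim H+\frac{T}{H\eps^4},
\]
and we choose $H=\sqrt T/\eps^2$. It follows that $g=\lim_{T\to\infty}\OPT_T/T$ for every pair. The last claim of the lemma now follows from Lemma~\ref{lem:monotone}.
\end{proof}

\section{Bounding the Marginal Cost of a Job}\label{sec:marginal}

We now prove Theorem~\ref{thm:marginal}. We work with a discount factor $\gamma\in[\frac12,1)$ and obtain bounds that do not depend on it. Until the final step, $W=V_\gamma-V_\gamma(0)$ and $g=(1-\gamma)V_\gamma(0)$. These are finite because queues grow at most linearly. The Bellman equation reads
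\begin{equation}\label{eq:bellman}
W(x)+g=c(x)+\gamma\min_SP_SW(x).
\end{equation}
By Lemma~\ref{lem:monotone}, $W$ is nondecreasing, so $W\ge0$. Let $B=\max_{|y|\le R}W(y)$. This is the quantity that might be exponentially large. We will bound the increments of $W$ in terms of $B$, and then bound $B$ in terms of the increments.

\begin{lemma}\label{lem:crude}
We have $g\le MR$. For all $x$ and $i$, we have $W(x)\le B+M|x|^2/\eps$ and $W(x+e_i)-W(x)\le M/(1-\gamma)$.
\end{lemma}
\begin{proof}
Consider the policy that minimizes $P_SQ$, with time indexed from $0$. By Lemma~\ref{lem:quadratic},
\[
\E[Q(X_{t+1})]-\E[Q(X_t)]\le\eps\big(R-2\,\E|X_t|\big).
\]
Start from $X_0=0$, multiply by $\gamma^t$ and sum. The left side becomes $\sum_{t\ge1}(\gamma^{t-1}-\gamma^t)\E[Q(X_t)]\ge0$. So $(1-\gamma)\sum_t\gamma^t\E|X_t|\le R/2$, which gives $g\le MR$.

Next start from $x$, and let $\tau$ be the first time that $|X_t|\le R$. Before $\tau$ the drift of $Q$ is at most $-\eps|X_t|$. Hence $\E\sum_{t<\tau}|X_t|\le|x|^2/\eps$, and $\tau$ is finite almost surely. Switching to an optimal policy at time $\tau$ shows that $V_\gamma(x)\le M|x|^2/\eps+V_\gamma(0)+B$.

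The last bound holds because the controller can ignore the extra job forever.
\end{proof}

Set $\beta=\max\{B,R^3\}$ and $Z=\sqrt{W+\beta}$. By Lemma~\ref{lem:crude},
\begin{equation}\label{eq:Z}
\sqrt\beta\le Z(x)\le\sqrt{2\beta}+|x|\sqrt{M/\eps}.
\end{equation}
Define
\[
\nabla_i(x)=Z(x+e_i)-Z(x)\ge0\qquad\text{and}\qquad A_i=\sup_x\nabla_i(x).
\]
Equation \eqref{eq:bellman} gives $W\ge c-g$, so $Z(x)\to\infty$ as $|x|\to\infty$. The increments of $W$ are bounded, so $\nabla_i(x)\to0$. Hence each supremum $A_i$ is attained.

\subsection{A Maximum Principle}

\begin{lemma}\label{lem:max}
Suppose that $\nabla_i(x)=A_i>0$, and let $z=Z(x)$. Let $X'$ be the next state from $x$ under a schedule that attains the minimum in \eqref{eq:bellman}. Then
\begin{align}
c(x)+\tfrac12\Var Z(X')&\le g+\frac{Mz}{A_i},\label{eq:max-a}\\
\E\big[A_i-\nabla_i(X')\big]&\le\frac M{\sqrt\beta}+\frac{A_i\,g}{\beta}.\label{eq:max-b}
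\end{align}
\end{lemma}
\begin{proof}
Write $Z'=Z(X')$ and $\nabla'=\nabla_i(X')\in[0,A_i]$. The same schedule is feasible at $x+e_i$, where it leads to $X'+e_i$. Comparing \eqref{eq:bellman} at the two states gives
\[
W(x+e_i)-W(x)\le M+\gamma\,\E\big[W(X'+e_i)-W(X')\big].
\]
In terms of $Z$, this is
\[
2A_iz+A_i^2\le M+\gamma\,\E\big[2\nabla'Z'+(\nabla')^2\big].
\]
We have $\gamma(\nabla')^2\le A_i^2$, and $\nabla'Z'\le A_iZ'-(A_i-\nabla')\sqrt\beta$ by \eqref{eq:Z}. Since $2\gamma\ge1$, we get
\begin{equation}\label{eq:max-1}
\sqrt\beta\;\E[A_i-\nabla']\le M+2A_i\big(\gamma\,\E Z'-z\big).
\end{equation}
On the other hand, \eqref{eq:bellman} at $x$ gives
\[
z^2+g-c(x)=\gamma\,\E[W(X')]+\beta\ge\gamma\,\E[(Z')^2]\ge(\gamma\,\E Z')^2+\tfrac12\Var Z'.
\]
Every real $w$ satisfies $2z(w-z)\le w^2-z^2$. With $w=\gamma\,\E Z'$ this yields
\[
2z\big(\gamma\,\E Z'-z\big)\le g-c(x)-\tfrac12\Var Z'.
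\]
Substituting into \eqref{eq:max-1},
\[
\sqrt\beta\;\E[A_i-\nabla']+\frac{A_i}{z}\Big(c(x)+\tfrac12\Var Z'\Big)\le M+\frac{A_i\,g}{z}.
\]
Both terms on the left are nonnegative. Dropping the first gives \eqref{eq:max-a}. Dropping the second and using $z\ge\sqrt\beta$ gives \eqref{eq:max-b}.
\end{proof}

\subsection{Queues with Arrivals}

Inequality \eqref{eq:max-b} says that a maximal increment is still nearly maximal one period later. A random arrival at queue $i$ then gives $Z(X')$ a large variance, which \eqref{eq:max-a} forbids.

\begin{lemma}\label{lem:arrivals}
For every $i\in[d]$ we have $\lambda_iA_i\le4M\beta^{1/6}$.
\end{lemma}
\begin{proof}
Suppose not. Then also $A_i>4M\beta^{1/6}\ge M\sqrt R\ge M\sqrt{M/\eps}$. Let $x$, $z$ and $X'$ be as in Lemma~\ref{lem:max}. By \eqref{eq:Z} we have $Mz/A_i\le M\sqrt{2\beta}/A_i+|x|$. Also $|x|\le c(x)$ and $g\le MR\le M\beta^{1/3}$. So \eqref{eq:max-a} gives
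\begin{equation}\label{eq:var-upper}
\Var Z(X')\le2g+\frac{2M\sqrt{2\beta}}{A_i}\le2M\beta^{1/3}+\beta^{1/3}\le3M\beta^{1/3}.
\end{equation}

Since $A_i\ge M$, $\beta\ge R^3$ and $R\ge11M^2$, inequality \eqref{eq:max-b} gives
\[
\E\big[A_i-\nabla_i(X')\big]\le A_i\big(R^{-3/2}+MR^{-2}\big)\le\frac{A_i}{2M}.
\]
Write $X'=X^\circ+\xi_ie_i$, where $\xi_i$ indicates an arrival at queue $i$ and is independent of $X^\circ$. We have $\xi_i=0$ with probability at least $1/M$, and $A_i-\nabla_i\ge0$ everywhere. Hence $\E[A_i-\nabla_i(X^\circ)]\le A_i/2$, that is, $\E[\nabla_i(X^\circ)]\ge A_i/2$. Conditioning on $X^\circ$,
\[
\Var Z(X')\ge\lambda_i(1-\lambda_i)\,\E\big[\nabla_i(X^\circ)^2\big]\ge\frac{\lambda_iA_i\cdot A_i}{4M}>4M\beta^{1/3}.
\]
This contradicts \eqref{eq:var-upper}.
\end{proof}

\subsection{Extending to All Queues}

Lemma~\ref{lem:arrivals} says nothing about a queue without arrivals. To remove a job from such a queue, we serve it alone while all other jobs wait. The price is the holding cost plus the marginal cost of the jobs that arrive in the meantime, and both are already under control.

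\begin{lemma}\label{lem:all}
The number $A_*=\max_iA_i$ satisfies $A_*\le9M^4\beta^{1/6}$.
\end{lemma}
\begin{proof}
We may assume $A_*\ge M$. Choose $j$ and $x$ with $\nabla_j(x)=A_*$, and let $z=Z(x)$. Define $u\in\mathbb{R}^d_+$ by $u_i=W(x+e_i)-W(x)$. Then $u_j=A_*(2z+A_*)$.

Fix an activity $a$ and write $Y=Y_a$. The schedule $\{a\}$ is feasible at $x+e_{s(a)}$. It leads to $x+e_Y+\xi$, where $\xi\in\{0,1\}^d$ is the vector of arrivals. By \eqref{eq:bellman} and $W\ge0$,
\[
W(x+e_{s(a)})\le M+c(x)-g+\E\big[W(x+e_Y+\xi)\big].
\]
Subtracting $\E[W(x+e_Y)]$ from both sides gives
\begin{equation}\label{eq:serve}
\partial_au\le\big(M+c(x)-g\big)+\E\big[W(x+e_Y+\xi)-W(x+e_Y)\big].
\end{equation}
By \eqref{eq:max-a} and $A_*\ge M$, the first term is at most $M+Mz/A_*\le2z+A_*$.

For the second term, let $\Xi=\sum_i\xi_iA_i$. Then $\Xi\le MA_*$, and $\E[\Xi]\le4M^2\beta^{1/6}$ by Lemma~\ref{lem:arrivals}. We have $Z(x+e_Y)\le z+A_*$ and $Z(x+e_Y+\xi)\le Z(x+e_Y)+\Xi$. Therefore
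\[
W(x+e_Y+\xi)-W(x+e_Y)\le\Xi\,(2z+2A_*+\Xi)\le2M\,\Xi\,(2z+A_*).
\]
So \eqref{eq:serve} gives $\partial_au\le(1+8M^3\beta^{1/6})(2z+A_*)\le9M^3\beta^{1/6}(2z+A_*)$ for every activity $a$. By \eqref{eq:clearing} and $L\le M$,
\[
A_*(2z+A_*)=u_j\le9M^4\beta^{1/6}(2z+A_*).\qedhere
\]
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:marginal}}

We claim that $\beta\le b$. This is clear if $\beta=R^3$. Otherwise $\beta=W(y)$ for some $y$ with $|y|\le R$, and Lemma~\ref{lem:all} gives
\[
(\sqrt2-1)\sqrt\beta=Z(y)-Z(0)\le RA_*\le9M^4R\,\beta^{1/6}.
\]
Hence $\beta^{1/3}\le22M^4R$, as claimed. It follows that $A_*\le A$. Raising the constant under the square root from $\beta$ to $b$ only decreases the increments. So the discounted function $W$ satisfies \eqref{eq:lipschitz}.

In particular $0\le W(x)\le(\sqrt b+A|x|)^2$ and $0\le g\le MR$ for all $\gamma\in[\frac12,1)$. A diagonal argument gives a sequence $\gamma\uparrow1$ along which $g$ and all the values $W(x)$ converge. So a relative value pair exists. Every such pair inherits the bound on $g$, monotonicity and \eqref{eq:lipschitz}. Each state has finitely many schedules and successors, so \eqref{eq:bellman} becomes \eqref{eq:acoe} in the limit. Finally, \eqref{eq:lipschitz} gives
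\[
W(x+e_i)-W(x)\le A\big(2\sqrt b+2A|x|+A\big)\lesssim|x|/\eps+1/\eps^2.
\]
This proves Theorem~\ref{thm:marginal}.\qed

\section{Planning with an Estimated Network}\label{sec:offline}

When every item is estimated well, a single call to the planner suffices.

\begin{theorem}\label{thm:offline}
Let $\bD$ be an $(M,\eps)$-network. Let $\bE\succeq\bD$ satisfy $\TV(\cD_a,\cE_a)\le\delta$ for all items, where $\delta\le1/(12MA^2)$. Run the planner's policy for $\bE$ on the network $\bD$. Then for every $T$,
\[
\frac1T\,\E\Big[\sum_{t=1}^Tc(X_t)\Big]-g(\bE)\lesssim\frac{\delta}{\eps^2}.
\]
\end{theorem}
\begin{proof}
Let $(g,W)$ and $\sigma$ be the pair and policy for $\bE$, and let $\chi=6MA^2\delta\le\frac12$. By \eqref{eq:acoe}, Lemma~\ref{lem:stable} and Lemma~\ref{lem:potential}(a,b),
\[
P^{\bD}_{\sigma(x)}W(x)-W(x)\le g-c(x)+\chi\,\Phi(x)\le g+3R\chi-(1-\chi)\,c(x).
\]
Sum over the periods and use $W\ge0=W(X_1)$. The average cost is at most $(g+3R\chi)/(1-\chi)\le g+2\chi(g+3R)$, and $\chi(g+3R)\lesssim\delta/\eps^2$.
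\end{proof}

\paragraph{Sample complexity.} Let $0<\alpha\le1/\eps$ and $0<p<\frac12$. Take $N$ samples of every item and apply \eqref{eq:estimate} to them, with $\ln(2n/p)$ in place of $\ell$. As in Lemma~\ref{lem:accurate}, with probability at least $1-p$ the result dominates $\bD$ and has $\delta\le2M\sqrt{\ln(2n/p)/N}$. Recall that $g(\bE)\le g(\bD)$. So $N=M^{O(1)}\ln(2n/p)/(\eps^4\alpha^2)$ samples per item yield a stationary policy with average cost at most $g(\bD)+\alpha$.

\paragraph{Sensitivity of the optimal cost.} Let $\bD$ and $\bD'$ be $(M,\eps)$-networks with $\TV(\cD_a,\cD'_a)\le\delta$ for all items. Then
\[
|g(\bD)-g(\bD')|\lesssim\delta/\eps^2.
\]
For $\delta>1/(12MA^2)$ this follows from $0\le g\le MR$. Otherwise, set $\cE_a(j)=\min\{\cD_a(j),\cD'_a(j)\}$ for $j\ge1$. The network $\bE$ dominates both networks and is within $\delta$ of each. By Lemma~\ref{lem:benchmark} and Theorem~\ref{thm:offline}, both $g(\bD)-g(\bE)$ and $g(\bD')-g(\bE)$ are nonnegative and $\lesssim\delta/\eps^2$.

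\section{Applications}\label{sec:apps}

Table~\ref{tab:apps} lists a valid value of $M$ for each example from \S\ref{sec:intro}. In each case Theorem~\ref{thm:main} gives regret $\mathrm{poly}(M)\cdot\Ot(\sqrt T)$ against the optimal policy. The table uses only the general bound $L\le m/\eps$. If $L$ and $1/(1-\lambda_{\max})$ stay bounded as the load increases, then $M$ can be chosen independently of $\eps$, and the leading term of the regret scales as $\eps^{-2}$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Application & Activities $n$ & Size parameter $M$\\
\hline
$d$ classes, $K$ parallel servers & $dK$ & $\max\{2,\,\kappa,\,d,\,K/\eps,\,1/(1-\lambda_{\max})\}$\\
$d$ links with a conflict graph & $d$ & $\max\{2,\,\kappa,\,d/\eps\}$\\
Multiclass network with $d$ buffers & $d$ & $\max\{2,\,\kappa,\,d/\eps\}$\\
\hline
\end{tabular}
\caption{Parameters for the three examples. Here $\lambda_{\max}=\max_i\lambda_i$.}\label{tab:apps}
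\end{table}

\subsection{Parallel Servers}

Activity $(i,j)$ has source $i$. Its outcome is $0$ with probability $\mu_{ij}$, and $i$ otherwise. A schedule uses each server at most once, so $m=K$. This is the model of \citet{KAJS18}. Their regret is constant in $T$, but it is measured against the $c\mu$ rule and requires that rule to be stable. Ours is measured against the optimal policy and holds throughout the interior of the capacity region, provided that $\lambda_{\max}<1$.

\subsection{Wireless Links, Switches and Multiclass Networks}

In these systems each queue has one activity. For wireless links, $\cF$ consists of the independent sets of the conflict graph. For an input-queued switch it consists of the matchings between input and output ports. For a multiclass network it consists of the sets with at most one buffer per machine, and $\cD_a$ encodes both the service probability and the routing of buffer $a$. Since a queue loses at most one job per period, \eqref{eq:slack} implies $\lambda_i\le1-\eps$. Also $m\le d$. So positive slack is the only assumption needed.

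\section{Conclusion}

The optimal policy of a queueing network can be learned from semi-bandit feedback with regret polynomial in the size of the network, and the minimax rate for large $T$ is $\sqrt{nT}/\eps^2$ up to logarithms and that polynomial. Three questions remain.

\paragraph{The second term.} We have $n^2/\eps^4$ above and $n^2/\eps^3$ below. The loss occurs only in \eqref{eq:draining}, through the factor $1/\sqrt\eps$ in Lemma~\ref{lem:potential}(d). A sharper tail bound on the queue lengths under an optimal policy might remove it.

\paragraph{Approximate planners.} The reduction of \citet{AGNZ23} accepts any approximation algorithm. Our analysis uses the regularity of the optimal value function, which an approximately optimal policy need not share. Is there a black-box reduction for approximate planners?

\paragraph{Dependent arrivals.} Lemma~\ref{lem:arrivals} uses the independence of the arrival streams, and Proposition~\ref{prop:noise} shows that some randomness is necessary. Which correlated or Markov-modulated arrival processes allow polynomial regret?

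\appendix

\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use one queue with $c(x)=x$ and $\lambda=\frac12$. A schedule contains at most one activity. Activity $a$ removes its job with probability $\mu_a$ and returns it to the queue otherwise. We treat idling as an activity with $\mu=0$. In all our instances the best activity has $\mu^*=\frac12+\rho$ with $\eps\le\rho\le2\eps$, so each instance is a $(2,\eps)$-network. Let $a_t$ be the learner's choice in period $t$.

\paragraph{The optimal queue.} Let $X_t^*$ be the queue that uses the best activity whenever it is nonempty. Couple all queues through common arrivals and common uniform variables for the services. By induction $X_t\ge X_t^*$ under any policy. So $X^*$ is optimal, and $\Reg(T)=\sum_t\E[X_t-X^*_t]$ is a sum of nonnegative terms.

The stationary law of $X^*$ is given by $\pi_0=\rho/\mu^*$ and $\pi_x=\frac{\rho}{(\mu^*)^2}\big(\frac{1-\mu^*}{\mu^*}\big)^{x-1}$ for $x\ge1$. Its atoms are at most $4\rho\le8\eps$ and its mean is $1/(4\rho)$. A coupled stationary copy stays above $X^*$, so $\E[X^*_t]\le1/(4\eps)$. The two agree once the stationary copy has hit $0$, which takes $1/(4\rho^2)$ steps in expectation. Let $y_0=\lfloor1/(200\eps)\rfloor$. For $t\ge T/4\ge5/\eps^2$, Markov's inequality gives
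\begin{equation}\label{eq:long}
\Pr[X_t\le y_0]\le8\eps(y_0+1)+\frac1{4\eps^2(t-1)}\le\frac18.
\end{equation}

\paragraph{The price of a mistake.} Let $V_k(y)$ be the expected cost of the optimal queue over $k$ periods from state $y$. Coupled copies started at $y+1$ and $y$ stay ordered, and they differ by exactly one at least until the lower copy hits $0$. Until then, the lower copy is a random walk with drift $-\rho$ and step variance at most $1$. Let $r=\lfloor y_0^2/8\rfloor=\Omega(\eps^{-2})$, and note that $\rho r\le y_0/2$. If $y\ge y_0$, Kolmogorov's inequality shows that the walk hits $0$ within $r$ steps with probability at most $4r/y_0^2\le\frac12$. Hence $V_k(y+1)-V_k(y)\ge r/2$ for $y\ge y_0$ and $k\ge r$.

Let $\xi_t$ be the arrival in period $t$. Telescoping $V_{T-t+1}(X_t)$ gives
\[
\Reg(T)=\sum_{t=1}^T\E\Big[\mathbf{1}[X_t\ge1]\,(\mu^*-\mu_{a_t})\big(V_{T-t}(X_t+\xi_t)-V_{T-t}(X_t-1+\xi_t)\big)\Big].
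\]
All terms are nonnegative and $r\le T/2$, so
\begin{equation}\label{eq:price}
\Reg(T)\ge\frac r2\sum_{T/4\le t\le T/2}\E\big[(\mu^*-\mu_{a_t})\,\mathbf{1}[X_t>y_0]\big].
\end{equation}

\paragraph{Mistakes are frequent.} We use the standard argument of \citet{ACFS02}. In a reference model, all activities have the same success probability $\mu$. Instance $a$ raises that of activity $a$ to $\mu+\Delta\in[\frac12,\frac12+2\eps]$. Each use of $a$ contributes at most $5\Delta^2$ to the Kullback--Leibler divergence of the reference model from instance $a$. By Pinsker's and Jensen's inequalities,
\begin{equation}\label{eq:pinsker}
\frac1n\sum_{a=1}^n\Pr\nolimits_a[a_t=a]\le\frac1n+\Delta\sqrt{\frac{5t}{2n}}.
\end{equation}

For the first term of the theorem, take $\mu=\frac12+\eps$ and $\Delta=\frac18\sqrt{n/T}\le\eps$. The right side of \eqref{eq:pinsker} is then at most $\frac34$. Choose the instance $a$ uniformly at random. By \eqref{eq:long}, for each $t\in[T/4,T/2]$ we have $a_t\ne a$ and $X_t>y_0$ with probability at least $\frac18$. So \eqref{eq:price} gives average regret $\Omega(r\Delta T)=\Omega(\sqrt{nT}/\eps^2)$.

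For $n<2000$ this bound is already $\Omega(n^2/\eps^3)$. For $n\ge2000$ we follow \citet{FLW23} and take $\mu=\frac12-\eps$ and $\Delta=2\eps$. Let $T_0=\lfloor n/(640\eps^2)\rfloor\le T$. For $t\le T_0$ the right side of \eqref{eq:pinsker} is at most $\frac14$. On a uniformly random instance, the probability of a departure in period $t$ is thus at most $\frac12-\frac\eps2$. Hence $\E[X_t]\ge\eps(t-1)/2$, and the average regret is at least
\[
\sum_{t=1}^{T_0}\Big(\frac{\eps(t-1)}2-\frac1{4\eps}\Big)=\frac{T_0}{4\eps}\big(\eps^2(T_0-1)-1\big)=\Omega(n^2/\eps^3).
\]
The larger of the two bounds is at least half of their sum, which proves the theorem.\qed

\subsection{Deterministic Arrivals}

\begin{proposition}\label{prop:noise}
If $\lambda_1=1$ is allowed, there are two networks with two queues, unit costs and slack $\frac12$ such that every algorithm has regret at least $(T-2)/2$ on one of them.
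\end{proposition}
\begin{proof}
Let $\lambda_1=1$ and $\lambda_2=0$. There are three groups of activities. The first has two activities with source $1$. One of them always removes its job and the other always fails; the two networks differ in which is which. The second group has three activities that move a job from queue $1$ to queue $2$. The third has four activities that remove a job from queue $2$. A schedule is one activity of the first group, a subset of the second, or a subset of the third. Using the full second and third groups with probability $\frac12$ each shows that the slack is $\frac12$.

From period $2$ on, queue $1$ is never empty. A controller that knows the network keeps exactly one job, so $\OPT_T=T-1$. On one of the two networks, the learner misses the working activity of the first group in period $2$ with probability at least $\frac12$. It then holds two jobs in period $3$, and it never holds fewer again. Indeed, a schedule from the first two groups removes at most one job while one job arrives, and a schedule from the third group leaves at least two jobs in queue $1$.
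\end{proof}

\end{document}
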